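# Sharp Limits of Learning a Safe Control Law from Penalized Segments

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the Thompson sampling (TS) framework of Zheng, Shi, Shi and Wang, one control law is tried per segment, and a law that drives the state out of a safe region is charged a large cost. This work determines how soon any learner with a fixed penalty of this kind can complete a safe segment. Consider fully actuated linear plants of large dimension $n$ and root-mean-square gain at most $L$, with a safe radius subexponential in $n$. At least $(e^{-1/4}L-o(1))^{n^2/2}$ segments are needed, even if the laws are nonlinear and have unlimited memory. Once the radius exceeds an explicit subexponential scale, randomly sampled static gains succeed within $(e^{-1/4}\sqrt{L^2+2})^{n^2/2}$ segments. For large $L$, the optimal count is thus about the square root of the size of a parameter grid, and the constant $e^{-1/4}$ is sharp. For static gains in fixed dimension, we also find the exact tradeoff exponent between the safe radius and the number of segments. It is given by the Turán numbers.

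**Index Terms—** Learning-based control, Thompson sampling, lower bounds, controller coverings.

## I. Introduction

When no model is available, a controller is often tuned by running experiments and recording their costs. Zheng, Shi, Shi and Wang [1] proposed a TS method of this type that searches a function space of feedback laws. Their Theorem 4 states that the law of segment $t$ is mean-square bounded with probability at least $1-P_0e^{-t\epsilon_L}$. The dependence of $P_0$ and $\epsilon_L$ on the dimension is not quantified. To protect the plant, [1, Sec. V-B] recommends interrupting any law that leaves a safe region and assigning it a large cost. A fixed penalty is also a common heuristic in learning with crash constraints [2], [3, Sec. 6.3].

Two lines of research bear on the speed of such methods. The first concerns finite controller coverings, which underlie switching control [4]–[6]. The standard construction covers the parameters by small balls [6], [7]. For an unknown $n\times n$ matrix of gain $L$, this takes $L^{n^2}e^{O(n^2)}$ controllers. Sharp counts are known in other settings, including adaptive tracking [8] and scalar plants with uncertain actuator strength [9]. The latter work lists matrix problems with an uncertain state matrix as future work.

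The second line concerns lower bounds for learning to control [10], [11]. Closest to this work, Chen and Hazan [10] showed that every controller incurs cost $2^{\Omega(n)}$ on a fully actuated Gaussian plant, except with probability $e^{-\Omega(n)}$. For repeated trials, this gives a lower bound of $e^{\Omega(n)}$ segments.

We show that neither $e^{\Omega(n)}$ nor $L^{n^2}$ is the right order. Two difficulties arise. First, a lower bound must control events of probability $e^{-\Theta(n^2)}$ uniformly over all feedback laws. Second, a matching algorithm must succeed with gains that are far from cancelling the plant. This is possible because the closed loop only needs to be nearly triangular in some orthonormal basis, which the learner need not know.

The contributions are the following.

1. For a Gaussian plant, we find the exact exponent of the best probability of a safe segment. No feedback law has a better exponent than zero input (Theorem 1 and Corollary 2).
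2. We prove minimax lower and upper bounds on the number of segments, whose bases agree as $L\to\infty$ (Theorems 2 and 3). They limit the constants in any guarantee of the form given in [1] (Corollary 3).
3. For static gains, fixed $n$ and safe radius $L^r$, we determine the exact exponent of $L$ for every $r>0$ (Theorem 4).

Several tools are borrowed. The conditioning argument for adaptive Gaussian queries appears in [12], and [10] applies it to the new component of the state. Arnoldi queries are used for spectral-radius deviations in [13]. The rate function (3) is, up to normalization, the known rate for confining Ginibre eigenvalues to a disc [14].

Section II states the problem and Section III collects the tools. Section IV proves the main results, and Section V gives extensions. Section VI evaluates the bounds, and Section VII concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The standard basis is $e_1,\dots,e_n$, and $y_+=\max\{y,0\}$. Positive constants $c,C$ may change from line to line.

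## II. Problem Formulation

In segment $t=1,2,\dots$, the plant evolves as
$$x_t(k+1)=Ax_t(k)+u_t(k)+v_t(k),\qquad x_t(0)=e_1,\quad 0\le k<K,\tag{1}$$
where $K\ge n\ge2$. The unknown matrix belongs to
$$\mathcal A=\{A\in\mathbb R^{n\times n}:\ \|A\|_F\le L\sqrt n,\ \|A\|\le\Lambda\},$$
with $L>1$ and $3L\le\Lambda\le3L\sqrt n$. For $\Lambda\ge L\sqrt n$, this is the whole Frobenius ball.

A *law* is any sequence of measurable maps $u(k)=g^{(k)}(x(0),\dots,x(k))$. It is *linear* if $u(k)=Fx(k)$ for a constant matrix $F$. Given $R\ge1$, a segment is *safe* if $\|x_t(k)\|\le R$ for all $k\le K$. A *learner* selects the law $g_t$ from a random seed and the feedback of earlier segments.

**Assumption 1.** The disturbance sequences are i.i.d. across segments, are independent of $A$ and of the seed, and satisfy $\|v_t(k)\|\le1$. Zero disturbance is allowed.

**Assumption 2.** An unsafe segment returns only a fixed penalty. A safe segment may return anything, including its trajectory.

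*Remark 1.* Assumption 2 is the safeguard of [1, Sec. V-B] with the large cost held fixed. Recovery and reset are external, so the learner cannot select the backup policy as its own law. Full actuation only helps the learner, so the lower bounds also hold for any known input matrix.

Let $\tau$ be the index of the first safe segment. Define $T^*$ as the least $T$ for which some learner satisfies $\mathbb P_A(\tau\le T)\ge1/2$ for every $A\in\mathcal A$. Define $T^*_{\rm lin}\ge T^*$ in the same way for learners that use only linear laws. A linear law is safe for every disturbance and every $K$ if
$$\kappa(A+F)\le R,\qquad\text{where }\ \kappa(D):=\sum_{k\ge0}\|D^k\|.\tag{2}$$

We address three questions.

1. How large is $T^*$?
2. How much is gained by going beyond linear laws?
3. How does the answer depend on $R$?

## III. Preliminaries

### A. Gaussian and Orthogonal Matrices

Write $G\sim\mathrm{Gin}_n(s)$ if the entries of $G$ are i.i.d. $N(0,s/n)$. The law of $(G+G^\top)/\sqrt2$ is $\mathrm{GOE}_n(s)$. Its density on symmetric matrices is proportional to $s^{-n(n+1)/4}\exp(-n\|A\|_F^2/(4s))$. For $s>1$, put
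$$h(a)=\frac12\int_0^a(\log sy)_+\,dy,\qquad \mathcal I(s)=\int_0^1h(a)\,da=\frac14\log s-\frac38+\frac1{2s}-\frac1{8s^2}.\tag{3}$$

We use three standard facts.

- **(F1)** If $\xi$ is a centered Gaussian vector, then $\mathbb P(\|\xi+b\|\le z)\le\mathbb P(\|\xi\|\le z)$ for all $b$ and $z$ [15].
- **(F2)** An $m\times d$ standard Gaussian matrix has norm above $\sqrt m+\sqrt d+z$ with probability at most $e^{-z^2/2}$. Also, $\|A\|\to2\sqrt s$ in probability for $A\sim\mathrm{GOE}_n(s)$ [16].
- **(F3)** For a standard Gaussian vector $\xi$, the Hanson–Wright inequality [17] gives
$$\mathbb P(|\xi^\top M\xi-\operatorname{tr}M|>z)\le2\exp\left(-c\min\{z^2/\|M\|_F^2,\ z/\|M\|\}\right).$$

**Lemma 1** (cf. [10], [12]). *Let $A\sim\mathrm{Gin}_n(s)$ or $A\sim\mathrm{GOE}_n(s)$. Let $q_0,q_1,\dots$ be orthonormal, with $q_k$ measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by $Aq_0,\dots,Aq_{k-1}$ and an independent seed. Let $P_k$ project onto $\{q_0,\dots,q_k\}^\perp$. Given $\mathcal F_k$, the vector $P_kAq_k$ is $N(0,(s/n)P_k)$. In the Ginibre case, the whole restriction of $A$ to $\{q_0,\dots,q_{k-1}\}^\perp$ conditionally has i.i.d. $N(0,s/n)$ entries.*

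*Proof.* Argue by induction on $k$. The hypothesis is the last assertion in the Ginibre case. In the symmetric case, it is that the compression of $A$ to the same subspace is conditionally a GOE matrix with unchanged entry variances. The other entries are then known by symmetry. By orthogonal invariance, we may take $q_k$ as the first basis vector of the subspace. The first column is independent of the remaining columns in the Ginibre case, and of the remaining principal block in the symmetric case. This gives the claim and the next hypothesis. $\square$

**Lemma 2.** *Let $\operatorname{tr}A=0$, $\|A\|_F\le L\sqrt n$ and $\eta>0$, and let $Q$ be a Haar orthogonal matrix. Any fixed submatrix of $Q^\top AQ$ with at most $d$ rows and $d$ columns has norm above $\eta$ with probability at most $C\,81^d\exp(-cn/(1+\|A\|))$, where $c=c(\eta,L)$.*

*Proof.* Using $1/4$-nets of size at most $9^d$, it suffices to bound $\mathbb P(|y^\top Q^\top AQz|>\eta/2)$ for fixed unit vectors $y,z$. Choose a unit vector $z'\perp z$ with $y\in\operatorname{span}(z,z')$. The pair $(Qz,Qz')$ has the law of $(\xi/\|\xi\|,\zeta/\|\zeta\|)$, where $\xi,\xi'$ are independent standard Gaussian vectors and $\zeta=\xi'-(\xi^\top\xi')\xi/\|\xi\|^2$.

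Except with probability $Ce^{-cn}$, the squared norms of $\xi,\xi',\zeta$ lie in $[n/2,2n]$. In that case
$$|y^\top Q^\top AQz|\le\frac2n\left(3|\xi^\top A\xi|+|\xi'^\top A\xi|\right).$$
Both terms are centered quadratic forms in $(\xi,\xi')$. Apply (F3) at level $\eta n/16$. $\square$

### B. Turán Numbers

For an integer $p\ge1$, let $\mathrm{Tur}_n(p)$ be the largest number of pairs separated by a partition of $n$ objects into at most $p$ classes. This is the number of edges of the Turán graph, and it is attained by a balanced partition. Extend $\mathrm{Tur}_n$ to real $p\ge1$ by linear interpolation.

**Lemma 3.** *For every $r\ge0$,*
$$\max_{z\in[0,r]^n}\ \sum_{i<j}\min\{|z_i-z_j|,1\}=\mathrm{Tur}_n(r+1).$$

*Proof.* Let $\omega$ be uniform on $[0,1)$. The labels $\lfloor z_i+\omega\rfloor$ and $\lfloor z_j+\omega\rfloor$ differ with probability $\min\{|z_i-z_j|,1\}$. There are at most $\lfloor r+\omega\rfloor+1$ labels. Hence the sum is at most $\mathbb E\,\mathrm{Tur}_n(\lfloor r+\omega\rfloor+1)=\mathrm{Tur}_n(r+1)$.

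For integer $r$, equality holds when the $z_i$ are spread evenly over $\{0,\dots,r\}$. The sum is concave on nonincreasing vectors. A convex combination of the sorted maximizers for two consecutive integers therefore gives equality in between. $\square$

## IV. Main Results

We first bound the success probability of one segment and deduce the minimax lower bound. We then analyze a sampling algorithm, first in high dimension and then in fixed dimension.

### A. Success Probability of One Segment

For an uninterrupted run of (1), let $\mathcal E_R$ be the event $\max_{k<n}\|x(k)\|\le R$. Every safe segment satisfies $\mathcal E_R$.

**Theorem 1.** *Let Assumption 1 hold, let $s>1$, and let $A\sim\mathrm{Gin}_n(s)$ or $A\sim\mathrm{GOE}_n(s)$. Every law satisfies*
$$\mathbb P(\mathcal E_R)\le(s^{3/2}R)^n\exp(-n^2\mathcal I(s)).\tag{4}$$

*Proof.* Condition on the disturbances.

**Step 1: New components of the state.** Apply Gram–Schmidt to the states. This gives $x(k)=d_kq_k+y_k$ with $y_k\in\operatorname{span}(q_0,\dots,q_{k-1})$, $q_0=e_1$ and $d_0=1$. Inductively, $d_k$, $q_k$, $u(k)$ and $Ay_k$ are $\mathcal F_k$-measurable. For $0\le k\le n-2$,
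$$b_k:=\frac{d_{k+1}}{d_k}=\|P_kAq_k+w_k\|,\qquad w_k=\frac{P_k(Ay_k+u(k)+v(k))}{d_k}.$$
By Lemma 1, $P_kAq_k$ is conditionally a centered Gaussian vector of dimension $m=n-1-k$ with coordinate variance $s/n$. In particular, $d_{k+1}>0$ almost surely. The law enters only through the $\mathcal F_k$-measurable shift $w_k$.

**Step 2: Negative moments.** Put $\nu=n/s$ and $\theta_m=(m-\nu)_+$. For $m>\nu$, (F1) and the moments of the chi distribution give
$$\mathbb E[b_k^{-\theta_m}\mid\mathcal F_k]\le\mu_m:=(\nu/2)^{(m-\nu)/2}\,\frac{\Gamma(\nu/2)}{\Gamma(m/2)}.$$
For $m\le\nu$, set $\mu_m=1$. Since $(\log\Gamma)'(z)\ge\log z-1/z$, for $m>\nu$ we have
$$\log\mu_m\le-\int_{\nu/2}^{m/2}\log\frac{2z}{\nu}\,dz+\log\frac m\nu\le-nh(m/n)+\log s.$$
The last bound also holds for $m\le\nu$. As $h$ is nondecreasing,
$$\sum_{m=1}^{n-1}h(m/n)\ge n\mathcal I(s)-h(1)\ge n\mathcal I(s)-\tfrac12\log s.$$
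Successive conditioning now yields
$$\mathbb E\prod_{k=0}^{n-2}b_k^{-\theta_{n-1-k}}\le s^{3n/2}e^{-n^2\mathcal I(s)}.\tag{5}$$

**Step 3: Summation by parts.** The sequence $\theta_m$ is nondecreasing, and $\theta_0=0$. On $\mathcal E_R$ we have $d_k\le R$, so
$$\sum_{k=0}^{n-2}\theta_{n-1-k}\log b_k=\sum_{k=1}^{n-1}(\theta_{n-k}-\theta_{n-k-1})\log d_k\le n\log R.$$
Thus the product in (5) is at least $R^{-n}$ on $\mathcal E_R$. Markov's inequality gives (4). $\square$

### B. Lower Bound for All Learners

**Lemma 4.** *Let Assumptions 1 and 2 hold, and draw $A$ from a prior on $\mathcal A$. If each law available to a learner is safe with probability at most $\beta$, then $\mathbb P(\tau\le T)\le T\beta$.*

*Proof.* Fix the seed. Let $g_1^\circ,g_2^\circ,\dots$ be the laws selected when every segment returns the penalty. They do not depend on $A$ or on the disturbances. On $\{\tau=t\}$, the law $g_t^\circ$ is safe in segment $t$. Sum over $t\le T$. $\square$

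Define
$$E(L)=\frac12\log L-\frac18+\frac18(2-L^2)_+^2.$$
This function vanishes at $L=1$ and is strictly increasing for $L>1$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix $L>1$ and let $\log R=o(n)$. There is a prior on symmetric matrices in $\mathcal A$, not depending on $R$, under which*
$$\sup_g\mathbb P(\mathcal E_R)\le\exp\left(-(E(L)-o(1))n^2\right).$$
*Consequently, $T^*\ge\exp((E(L)-o(1))n^2)$.*

*Proof.* Condition $\mathrm{GOE}_n(L^2)$ on
$$\mathcal C=\{L^2(n-1)\le\|A\|_F^2\le L^2n,\ \|A\|\le3L\}\subset\mathcal A.$$
Before conditioning, $\|A\|_F^2$ has the law of $(2L^2/n)\chi^2_{n(n+1)/2}$. Hence $(\|A\|_F^2-L^2(n+1))/(2L^2)$ is asymptotically standard normal. Together with (F2), this shows that $\mathbb P(\mathcal C)\ge c$ for large $n$.

Fix $s\ge L^2$. On $\mathcal C$, the density of the prior with respect to $\mathrm{GOE}_n(s)$ is at most
$$c^{-1}\left(\frac s{L^2}\right)^{n(n+1)/4}\exp\left(-\frac{n(n-1)}4\Big(1-\frac{L^2}s\Big)\right).$$
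Multiplying by (4) gives $\mathbb P(\mathcal E_R)\le\exp(-(E_s-o(1))n^2)$ uniformly over laws, where
$$E_s=\mathcal I(s)-\frac14\log\frac s{L^2}+\frac14-\frac{L^2}{4s}=\frac12\log L-\frac18+\frac{2-L^2}{4s}-\frac1{8s^2}.$$
If $L^2<2$, take $s=1/(2-L^2)$, which is at least $L^2$. Otherwise, let $s\to\infty$ after $n\to\infty$. In both cases we obtain $E(L)$. The bound on $T^*$ follows from Lemma 4. $\square$

*Remark 2.* The bound persists when the controller class of [1] contains a deadbeat law. For the initial law $\check g_i(x)=x_1+\dots+x_n$ and anchor $0$, that class consists of the nonnegative gains whose row sums do not exceed its scaling constant. Replace each plant $A\in\mathcal C$ by $A-3L\mathbf 1\mathbf 1^\top$. This known shift can be absorbed into the input, so Theorem 2 is unchanged. The deadbeat gain now has entries in $[0,6L]$ and lies in the class with scaling constant $6nL$.

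### C. A Sampling Algorithm with Matching Rate

The following rule samples a plant from a prior and applies its deadbeat gain. It is TS with the posterior update omitted.

> **Algorithm 1.** For $t=1,2,\dots$, until a segment is safe:
> 1. Independently draw $G_t\sim\mathrm{Gin}_n(L^2+2)$ and $a_t$ uniform on $[-L,L]$.
> 2. Apply $u_t(k)=(G_t-a_tI)x_t(k)$.

In a Gaussian change of measure, cancelling $A$ costs $n\|A\|_F^2/(2s)$ in the exponent. The next lemma shows that stability costs only half as much.

**Lemma 5.** *Fix $s>1$, $L>0$ and $\varepsilon>0$. There exist $\rho\in(0,1)$, $C$ and $n_0$ such that the following holds. Let $n\ge n_0$, $\operatorname{tr}A=0$, $\|A\|_F\le L\sqrt n$ and $G\sim\mathrm{Gin}_n(s)$. Then*
$$\mathbb P\left(\|(A+G)^k\|\le e^{C(1+\|A\|)}\rho^k\ \ \forall k\ge0\right)\ge\exp\left(-n^2(\mathcal I(s)+\varepsilon)-\frac{n}{4s}\|A\|_F^2\right).$$

*Proof.* **Step 1: Parameters.** Let $\varphi(y)=\log y+1/y-1$ and
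$$h_{\gamma,\delta}(a)=\frac a2\,\varphi\left(\max\{1,\ s\gamma^{-4}(\sqrt a+2\delta)^2\}\right).$$
This function is nondecreasing in $a$, and it converges uniformly on $[0,1]$ to $h$ as $(\gamma,\delta)\to(1,0)$. Choose $\gamma\in(0,1)$ and $\delta\in(0,1)$ with $\int_0^1h_{\gamma,\delta}\le\mathcal I(s)+\varepsilon/2$. Set
$$\eta=\frac{(1-\gamma)^2}4,\qquad\rho=\frac{1+\gamma}2,\qquad d=\left\lfloor\frac{c_0n}{1+\|A\|}\right\rfloor,\qquad p=\lceil n/d\rceil,$$
where $c_0\le\delta^2$ is a small constant fixed in Step 4. Since $\|A\|\le L\sqrt n$, for large $n$ we have $d\ge c\sqrt n$ and $p\le C(1+\|A\|)$. Split the coordinates into $p$ consecutive blocks, all of size $d$ except possibly the last. It suffices to bound from below the probability that $A+G$ lies in
$$\mathcal S=\{D:\ \|D^k\|\le\gamma^{-p}\rho^k\ \text{ for all }k\ge0\}.$$
This set is invariant under orthogonal conjugation.

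**Step 2: Block Arnoldi form.** Let $Q_1$ be a uniform orthonormal $d$-frame independent of $G$. Given $Q_1,\dots,Q_j$ with $j<p$, let $Z_j$ be the projection of $GQ_j$ onto the orthogonal complement of their columns. This complement has dimension $m_j=n-jd$. Let $Q_{j+1}$ be a uniformly random orthonormal basis of the range of $Z_j$. With $Q=[Q_1\cdots Q_p]$,
$$G=Q(B+N)Q^\top.$$
Here $B$ consists of the subdiagonal blocks $B_j=Q_{j+1}^\top Z_j$, and $N$ consists of the blocks $N_{ij}=Q_i^\top GQ_j$ with $i\le j$.

By Lemma 1, given the past, $Z_j$ and the blocks $N_{ij}$ are independent Gaussian matrices with entry variance $s/n$. Rotations of the complement preserve the joint law of $(Z_j,Q_{j+1})$ and leave $B_j$ fixed. Thus $Q_{j+1}$ is a uniform frame in the complement, independent of $B_j$, and the law of $B_j$ does not depend on the past.

It follows that $Q$ is Haar distributed and that $Q,N,B_1,\dots,B_{p-1}$ are independent. Moreover, $\|B_j\|=\|Z_j\|$, and $B_j$ has the same law as $-B_j$.

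**Step 3: Change of measure.** Write $Q^\top AQ=U+W$, where $U$ is block upper triangular and $W$ is strictly block lower triangular. The Gaussian shift formula gives
$$\mathbb P(A+G\in\mathcal S)=\mathbb E\left[\mathbf 1_{\mathcal S}(G)\exp\Big(\frac ns\langle G,A\rangle-\frac n{2s}\|A\|_F^2\Big)\right].$$
We have $\langle G,A\rangle=\langle N,U\rangle+\langle B,W\rangle$ and $\|A\|_F^2=\|U\|_F^2+\|W\|_F^2$. Conditionally on $(Q,B)$, apply the shift formula in reverse to $N$:
$$\mathbb P(A+G\in\mathcal S)=\mathbb E\left[\mathbf 1_{\mathcal S}(B+N+U)\exp\Big(\frac ns\langle B,W\rangle-\frac n{2s}\|W\|_F^2\Big)\right].\tag{6}$$

Consider the independent events
$$\mathcal H_B=\{\max_j\|B_j\|\le\gamma^2\},\qquad\mathcal H_N=\{\max_{i\le j}\|N_{ij}\|\le\eta\},$$
$$\mathcal H_Q=\{\max_{i\le j}\|U_{ij}\|\le\eta,\ \ \|W\|_F^2\le\|A\|_F^2/2\}.$$
Let $\Theta$ be the diagonal matrix equal to $\gamma^j$ on block $j$. Conjugation by $\Theta$ multiplies block $(i,j)$ by $\gamma^{j-i}$. On the three events, summing over block diagonals gives
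$$\|\Theta^{-1}(B+N+U)\Theta\|\le\gamma+\frac{2\eta}{1-\gamma}=\rho,$$
so $B+N+U\in\mathcal S$. The symmetry $B\mapsto-B$ gives $\mathbb E[\mathbf 1_{\mathcal H_B}e^{(n/s)\langle B,W\rangle}\mid Q]\ge\mathbb P(\mathcal H_B)$. Hence (6) implies
$$\mathbb P(A+G\in\mathcal S)\ge\mathbb P(\mathcal H_Q)\,\mathbb P(\mathcal H_N)\,\mathbb P(\mathcal H_B)\,e^{-n\|A\|_F^2/(4s)}.\tag{7}$$

**Step 4: The events $\mathcal H_Q$ and $\mathcal H_N$.** Reversing the columns of $Q$ preserves its law and exchanges the entrywise strict lower and upper triangles of $Q^\top AQ$. With probability at least $1/2$, the strict lower triangle therefore has squared Frobenius norm at most $\|A\|_F^2/2$. It contains all entries of $W$.

For small $c_0$, Lemma 2 and a union bound over $p^2\le n^2$ blocks give $\max\|U_{ij}\|\le\eta$ with probability $1-o(1)$. If also $3\sqrt{sc_0}\le\eta$, then (F2) gives $\mathbb P(\mathcal H_N)\ge1-p^2e^{-d/2}$. Thus $\mathbb P(\mathcal H_Q)\mathbb P(\mathcal H_N)\ge1/2-o(1)$, uniformly in $A$.

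**Step 5: The event $\mathcal H_B$.** Let $\mathbb P'$ be the law of $Z_j$ when $s$ is replaced by
$$s'=\min\left\{s,\ \gamma^4\big(\sqrt{m_j/n}+2\delta\big)^{-2}\right\}.$$
By (F2) and $d\le\delta^2n$, we have $\mathbb P'(\|Z_j\|\le\gamma^2)\ge1-e^{-\delta^2n/2}$. The Kullback–Leibler divergence is
$$D_{\rm KL}(\mathbb P'\|\mathbb P)=\tfrac12m_jd\,\varphi(s/s')=nd\,h_{\gamma,\delta}(m_j/n).$$
For any event $\mathcal H$, data processing gives $\mathbb P'(\mathcal H)\log(1/\mathbb P(\mathcal H))\le D_{\rm KL}(\mathbb P'\|\mathbb P)+\log2$. Summing over $j$ and using the monotonicity of $h_{\gamma,\delta}$,
$$-\log\mathbb P(\mathcal H_B)\le(1+o(1))\left(n^2\int_0^1h_{\gamma,\delta}+n\log2\right).$$
Substitution into (7) completes the proof. $\square$

**Theorem 3.** *Let Assumption 1 hold and fix $L>1$. There is a constant $C_L$ such that, for all large $n$ and all $R\ge e^{C_L\Lambda}$, Algorithm 1 achieves*
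$$T^*_{\rm lin}\le\left(e^{-1/4}\sqrt{L^2+2}\right)^{n^2/2}.$$

*Proof.* Put $a_0=\operatorname{tr}(A)/n\in[-L,L]$ and $A_0=A-a_0I$. Then $A_0$ is traceless, $\|A_0\|_F\le L\sqrt n$ and $\|A_0\|\le2\Lambda$. Apply Lemma 5 to $A_0$ with $s=L^2+2$ and $\varepsilon=1/(16s^2)$.

Independently of $G_t$, we have $|a_t-a_0|\le(1-\rho)/2$ with probability at least $(1-\rho)/(4L)$. On both events, the binomial formula shows that $D=A_0+G_t+(a_0-a_t)I$ satisfies
$$\|D^k\|\le e^{C(1+2\Lambda)}\left(\frac{1+\rho}2\right)^k.$$
Hence $\kappa(D)\le e^{C_L\Lambda}$, and the segment is safe by (2). Since
$$\mathcal I(s)+\frac{L^2}{4s}=\frac14\log s-\frac18-\frac1{8s^2},$$
each draw satisfies (2) with probability at least
$$\beta=\frac{1-\rho}{4L}\exp\left(-n^2\Big(\frac14\log s-\frac18-\frac1{16s^2}\Big)\right).$$
Therefore $\lceil1/\beta\rceil$ draws succeed with probability at least $1-1/e$. For large $n$, this number is below the stated bound. $\square$

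**Corollary 1.** *Let Assumptions 1 and 2 hold. If $e^{C_L\Lambda}\le R\le e^{o(n)}$, then*
$$e^{-1/4}L\ \le\ \liminf_{n\to\infty}(T^*)^{2/n^2}\ \le\ \limsup_{n\to\infty}(T^*_{\rm lin})^{2/n^2}\ \le\ e^{-1/4}\sqrt{L^2+2}.\tag{8}$$

This combines Theorems 2 and 3. The range of $R$ is nonempty because $\Lambda\le3L\sqrt n$. For bounded $\Lambda$, it includes radii independent of $n$. Thus nonlinearity, memory and posterior updating together can lower the base of Algorithm 1 by a factor of at most $\sqrt{1+2/L^2}$.

**Corollary 2.** *Let Assumption 1 hold, let $A\sim\mathrm{Gin}_n(s)$ with $s>1$, and let $R\to\infty$ with $\log R=o(n)$. Then the best probability of a safe segment over all laws is $\exp(-(\mathcal I(s)+o(1))n^2)$. The law $u\equiv0$ attains this exponent.*

*Proof.* Use Theorem 1 for the upper bound. For the lower bound, use (2) and Lemma 5 with zero shift, and let $\varepsilon\to0$. $\square$

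### D. Tradeoff Between Safe Radius and Learning Time

We now fix $n$ and let $L$ grow. In this subsection, constants depend only on $n$ and $r$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with all disturbances independent and uniform on the unit ball. Fix $n\ge2$ and $r>0$, and let $R=L^r$ and $K\ge(\log L)^3$. For all large $L$,*
$$\frac{c}{(\log L)^n}\,L^{\,n^2-\mathrm{Tur}_n(r+1)}\ \le\ T^*_{\rm lin}\ \le\ C\,L^{\,n^2-\mathrm{Tur}_n(r+1)}.\tag{9}$$
*Algorithm 1 attains the upper bound without knowing $r$.*

*Proof.* Write $\mathcal V=L^{\mathrm{Tur}_n(r+1)}$. Since $\mathrm{Tur}_n$ is Lipschitz, multiplying $R$ by a constant changes $\mathcal V$ by at most a constant factor.

**Step 1: Upper bound.** By Lemma 3, there are $R/4\ge\sigma_1\ge\dots\ge\sigma_n\ge1$ with
$$\prod_{i<j}\min\{\sigma_i/\sigma_j,L\}\ge c\mathcal V.$$
Consider all matrices $D=QHQ^\top$, with $Q$ orthogonal and $H$ upper triangular, such that
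$$|H_{ii}|\le\frac12,\qquad|H_{ij}|\le\frac1{4n}\min\{\sigma_i/\sigma_j,L\}\quad(i<j).$$
For $S=\operatorname{diag}(\sigma_i)$, we have $\|S^{-1}HS\|\le3/4$. Hence $\kappa(D)\le4\sigma_1/\sigma_n\le R$.

The map $(Q,H)\mapsto QHQ^\top$ has Jacobian proportional to $\prod_{i<j}|H_{ii}-H_{jj}|$ [18]. It is $2^nn!$-to-one over matrices with distinct real eigenvalues. Our set of matrices therefore has volume at least $c\mathcal V$.

On this set $\|D\|_F\le nL$. For every $A\in\mathcal A$ and every $a_t$, the density of $A-a_tI+G_t$ there is at least $cL^{-n^2}$. Each draw thus satisfies (2) with probability at least $c\mathcal VL^{-n^2}$, which proves the upper bound.

**Step 2: Safety forces bounded powers.** Choose $C_0\ge1$ such that $\mathbb P(|w^\top v|\ge1/C_0)\ge1/2$ for unit vectors $w$. Put $R'=C_0R$, $\ell=\lceil\log_2R'\rceil$ and
$$\mathcal D=\{D:\ \|D^k\|\le R'\ \text{ for }0\le k\le\ell\}.$$
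If the closed-loop matrix $D$ is not in $\mathcal D$, then for some $k\le\ell$ we have $\|D^kv\|>R$ with probability at least $1/2$. Now $x(j+k+1)=D^kv(j)+y$, where $y$ does not involve $v(j)$. Also $\max_\pm\|y\pm D^kv\|\ge\|D^kv\|$, and $v$ is symmetric. Each window of $\ell+1$ steps is therefore unsafe with conditional probability at least $1/4$. For large $L$, the segment is safe with probability at most
$$(3/4)^{\lfloor K/(\ell+1)\rfloor}\le L^{-n^2}.\tag{10}$$

**Step 3: A finite list of Lyapunov bases.** Let $D\in\mathcal D$. Submultiplicativity gives $\|D^k\|\le R'2^k$ for all $k$. Thus $\Sigma=\sum_{k\ge0}16^{-k}D^k(D^k)^\top$ satisfies
$$I\preceq\Sigma\preceq4R'^2I,\qquad D\Sigma D^\top\preceq16\Sigma.$$
Cholesky factorization with diagonal pivoting gives $\Sigma=XX^\top$ with $X=\Pi US_0$. Here $\Pi$ is a permutation matrix, and $U$ is unit lower triangular with entries in $[-1,1]$. The matrix $S_0$ is diagonal with nonincreasing entries in $[1,2R']$. We have $\|X^{-1}DX\|\le4$.

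Round the diagonal of $S_0$ down to powers of two, obtaining $S=\operatorname{diag}(\sigma_i)$. Integer row reduction gives $S^{-1}US=ZY$, where $Z$ and $Y$ are unit lower triangular, $Z$ is integral, and $|Y_{ij}|\le1$. Set
$$V=SZS^{-1}=U(SYS^{-1})^{-1}.$$
Since $\sigma_i\le\sigma_j$ for $i>j$, the entries of $SYS^{-1}$ lie in $[-1,1]$. Hence $\|V\|,\|V^{-1}\|\le C$. Moreover, $V_{ij}\in(\sigma_i/\sigma_j)\mathbb Z$. For a given $S$, the number of possible pairs $(\Pi,V)$ is therefore at most
$$C\prod_{i<j}\sigma_i/\sigma_j.\tag{11}$$

Finally, $X=(\Pi VS)(YS^{-1}S_0)$, and the second factor and its inverse are bounded. It follows that $\tilde D=(\Pi V)^{-1}D(\Pi V)$ satisfies
$$|\tilde D_{ij}|\le C\sigma_i/\sigma_j\qquad\text{for all }i,j.\tag{12}$$

**Step 4: Volume bound.** Let the entries of $A$ be independent and uniform on $[-L/n,L/n]$, so that $A\in\mathcal A$. Fix a gain $F$ and put $D=A+F$.

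For fixed $(S,\Pi,V)$, each entry of $\tilde D$ ranges over an interval of length at most $CL$. Conjugation preserves Lebesgue measure. The plants satisfying (12) therefore have volume at most
$$C\prod_{i<j}\frac{\sigma_j}{\sigma_i}\,\min\{\sigma_i/\sigma_j,L\}.$$
Multiplying by (11) and using Lemma 3 gives at most $C\mathcal V$ for each $S$. There are at most $C(\log L)^n$ choices of $S$, so
$$\mathbb P(A+F\in\mathcal D)\le C(\log L)^n\,\mathcal V L^{-n^2}.$$
Add (10) and apply Lemma 4. $\square$

*Remark 3.* As $r\to0$, the exponent in (9) tends to the grid value $n^2$. It decreases piecewise linearly and reaches $n(n+1)/2$ at $r=n-1$. For an integer $r$ much smaller than $n$, it is close to $\frac{n^2}2\big(1+\frac1{r+1}\big)$.

## V. Extensions and Closed-Loop Stability

### A. Constants in Exponential Stability Guarantees

Call a law *$M$-bounded* for $A$ if an uninterrupted run satisfies $\max_{k\le K}\mathbb E\|x(k)\|^2\le M$.

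**Corollary 3.** *Let Assumptions 1 and 2 hold. Fix $L>1$, and let $\log R$ and $\log M$ be $o(n)$. For every learner, there is a plant $A\in\mathcal A$ with the following property. If $g_t$ is $M$-bounded with probability at least $1-P_0e^{-t\epsilon_L}$ for all $t$, where $\epsilon_L>0$, then*
$$\epsilon_L^{-1}\log(2P_0)\ge\exp\left((E(L)-o(1))n^2\right).$$

*Proof.* Use the prior of Theorem 2, and let $\beta$ be its probability bound at radius $R''=\max\{R,\sqrt{2nM}\}$. By Markov's inequality, an $M$-bounded law satisfies $\mathcal E_{R''}$ with probability at least $1/2$. A fixed law is thus $M$-bounded on a set of prior measure at most $2\beta$.

In the notation of Lemma 4, $g_t=g_t^\circ$ unless $\tau<t$. Hence $g_t$ is $M$-bounded with average probability at most $(t+1)\beta$. At $t=\lfloor1/(2\beta)\rfloor-1$, this probability is at most $1/2$ for some plant. For that plant, $P_0e^{-t\epsilon_L}\ge1/2$. $\square$

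This does not contradict [1, Theorem 4], whose constants are unspecified. It shows that, with a fixed penalty and subexponential state bounds, such a guarantee can only take effect after $e^{\Omega(n^2)}$ segments in the worst case.

### B. Finite Controller Banks

A *bank* is a set of laws such that, for each $A\in\mathcal A$, one of them is safe for all disturbances and all $K$.

**Corollary 4.** *If $2e^{C_L\Lambda}\le R\le e^{o(n)}$, then (8) holds with $T^*$ and $T^*_{\rm lin}$ replaced by the smallest sizes of a bank and of a linear bank. For fixed $n$ and $R=L^r$, the smallest linear bank has size $L^{n^2-\mathrm{Tur}_n(r+1)+o(1)}$.*

*Proof.* Trying the members of a bank in turn defines a learner, which gives the lower bounds.

For the upper bounds, suppose that $\kappa(D)\le R/2$ and $\|\Delta\|\le1/R$. Summing
$$(D+\Delta)^k=D^k+\sum_{j<k}D^{k-1-j}\Delta(D+\Delta)^j$$
in norm gives $\kappa(D+\Delta)\le R$. It therefore suffices to achieve $\kappa\le R/2$ on a $1/R$-net of $\mathcal A$, which can be chosen with at most $(3\Lambda R)^{n^2}$ points. Let $\beta$ be the success probability from the proof of Theorem 3 or 4 at radius $R/2$. By a union bound, $\lceil2\beta^{-1}n^2\log(3\Lambda R)\rceil$ draws of Algorithm 1 serve every net point with positive probability. $\square$

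### C. The Role of the Fixed Penalty

Assumption 2 cannot be dropped. One more bit per segment makes the count polynomial.

**Proposition 1.** *Let Assumption 1 hold and let $R\ge144n^2\Lambda^4$. Suppose the learner is told whether a segment was interrupted at step $k=2$. Then it can find a safe linear law after $n^2\lceil\log_2(4n\Lambda)\rceil$ segments, using only static laws.*

*Proof.* To compare $A_{ij}$ with a number $a\in[-\Lambda,\Lambda]$, use $g(x)=\sqrt R\,e_j$ for $\|x\|\le1$ and $g(x)=(R-a\sqrt R)e_i$ otherwise. Then $1<\|x(1)\|\le R$, and $x(2)$ is within $2\Lambda^2$ of
$$y=(R-a\sqrt R)e_i+\sqrt R\,Ae_j.$$
We have $y_i=R+\sqrt R(A_{ij}-a)\ge R/2$ and $0\le\|y\|-y_i\le\Lambda^2$. Hence
$$\left|\,\|x(2)\|-R-\sqrt R(A_{ij}-a)\right|\le3\Lambda^2.$$
The bit therefore gives the sign of $A_{ij}-a$ whenever $|A_{ij}-a|>1/(4n)$. Bisection with $\lceil\log_2(4n\Lambda)\rceil$ tests estimates each entry within $1/(2n)$. The resulting matrix $\hat A$ satisfies $\|A-\hat A\|\le1/2$, so $F=-\hat A$ satisfies (2). $\square$

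## VI. Numerical Illustration

The following values are computed from the formulas. For $L=2$, $5$ and $10$, the two bases in (8) are $(1.56,\,1.91)$, $(3.89,\,4.05)$ and $(7.79,\,7.87)$. Table I lists the exponent in (9).

**Table I. Exponent of $L$ in $T^*_{\rm lin}$ for safe radius $L^r$.**

| $n$ | $r\to0$ | $r=1$ | $r=2$ | $r=3$ | $r\ge n-1$ |
|---|---|---|---|---|---|
| 2 | 4 | 3 | 3 | 3 | 3 |
| 3 | 9 | 7 | 6 | 6 | 6 |
| 4 | 16 | 12 | 11 | 10 | 10 |
| 6 | 36 | 27 | 24 | 23 | 21 |

## VII. Conclusion

With a fixed penalty for unsafe segments, finding a safe law takes about $(e^{-1/4}L)^{n^2/2}$ segments for large $n$ and $L$. Sampling static gains from a Gaussian prior attains this base asymptotically, and richer controller classes cannot improve it. In fixed dimension, the Turán numbers give the exact exponent for linear laws at each polynomial safe radius. Proposition 1 shows that a large gain is available from recording when a segment fails.

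Two questions remain open: the exact limit in (8) for a fixed $L$, and the analogue of (9) for nonlinear laws.
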